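# Exact Homography Fitting in Almost Linear Time with Quadratically Many Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

RANSAC draws about $(L/N)^4$ samples to find a homography with $N$ inliers among $L$ correspondences. We reduce this cost polynomially, with no assumption on the outliers. Call a homography $N$-supported if every line misses at least $N$ of its noiseless inliers. For fixed $\delta,\eta>0$ and $N\ge 9/\eta$, a randomized algorithm lists all $N$-supported homographies, and only homographies with at least $(1-\eta)N$ inliers, in $O(L^{\delta}(L+L^4/N^6))$ expected operations on real numbers. Thus $O(N^2)$ adversarial outliers are tolerated in almost linear time. For $L\ge 4N^2$, no listing algorithm can improve the bound by more than the factor $L^\delta$. The same running time holds under sufficiently small inverse-polynomial noise, given conditioning and separation assumptions. For noiseless inliers in general position, the method also beats RANSAC polynomially on fundamental matrices, essential matrices and trifocal tensors.

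## 1. Introduction

Two images of a plane, or two images taken by a rotating camera, are related by a homography [3]. It is estimated from $L$ putative correspondences, of which only $N$ may be correct. RANSAC [2] draws quadruples until one consists of inliers, which takes about $(L/N)^4$ draws. Even if verifying a hypothesis were free, this would exceed the size of the input once $L\gg N^{4/3}$.

Many refinements of RANSAC exist [4]. Some draw samples from spatial neighborhoods [5, 6, 7], which helps when the inliers are more concentrated than the outliers. Others use space partitions to speed up verification [8]. Methods with worst-case guarantees enumerate subsets of the data [9], or vote in parameter space at a cost polynomial in the inverse resolution [10]. To our knowledge, no worst-case bound polynomially better than $L+(L/N)^4$ was known, even for noiseless inliers. For the simpler problem of listing lines through $N$ of $L$ planar points, the algorithm of [11] likewise has the RANSAC cost $L+(L/N)^2$, up to logarithms.

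Ding et al. [1] proposed Dual Principal Component Pursuit (DPCP) as a fast alternative to RANSAC for homographies. A main motivation was that DPCP tolerates $O(N^2)$ outliers in a random spherical model [12]. Embeddings of correspondences do not follow that model, and [1] leaves open how its optimality condition behaves on them. This raises a basic question. Can any algorithm with almost linear running time recover a homography among quadratically many outliers?

We show that one can, even if the outliers are chosen by an adversary who has seen the inliers. For noiseless inliers, at least $N$ of which lie off any given line, our algorithm runs in time
$$O\big(L^{\delta}(L+L^4/N^6)\big)$$
for any fixed $\delta>0$ and all $N$ above a constant (§4.1). It lists all such homographies, and each homography it lists has nearly $N$ inliers or more. At $L=N^2$ it takes time $L^{1+\delta}$, whereas RANSAC needs $L^2$ samples. The exponents are optimal for listing when $L\ge4N^2$. We also prove stability under inverse-polynomial noise for well-conditioned, separated inliers (§4.2), and treat other multiple-view models (§4.3 and Table 1).

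**Table 1:** Largest $L$ handled in almost linear time with $N$ noiseless inliers and arbitrary outliers. RANSAC is charged only for its $(L/N)^s$ samples. The last three rows assume that the minimal solver succeeds on any $s$ distinct inliers.

| Model | Sample size $s$ | RANSAC | This paper |
|---|---|---|---|
| Homography | 4 | $N^{4/3}$ | $N^{2}$ |
| Essential matrix | 5 | $N^{5/4}$ | $N^{19/12}$ |
| Trifocal tensor | 6 | $N^{6/5}$ | $N^{23/15}$ |
| Fundamental matrix | 7 | $N^{7/6}$ | $N^{3/2}$ |

The idea is as follows. The inliers lie on a surface in $\mathbb R^4$. If a polynomial cuts the data into $r$ balanced cells, the surface meets only $O(\sqrt r)$ of them, so the inlier ratio rises in those cells. This fails when the polynomial vanishes on the whole surface, as it does for the nullspace of epipolar embeddings studied in [1]. We show that in precisely this case its gradient reduces the sample size from four to three (§2). A random walk on a family of partition trees exploits both cases at once (§3).

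We use the polynomial partitions of Guth and Katz [13], in the algorithmic forms of [14, 15]. Counting tuples inside cells is a standard idea of incidence geometry [16, 17], and our nondegeneracy condition is akin to that of Elekes and Tóth [18]. Sampling from a hierarchy of neighborhoods appears in [6, 7]. Replacing verification by votes is the idea of the randomized Hough transform [19].

## 2. Geometry: homographies from three correspondences

We first define the support of a homography (§2.1). We then show how a polynomial that vanishes on its graph saves one correspondence (§2.2).

### 2.1. Graphs and support

**Graphs.** We identify a correspondence $x=(u,v,1)^\top\leftrightarrow x'=(u',v',1)^\top$ with the point $p=(u,v,u',v')\in\mathbb R^4$. The input is a set $P$ of $L$ distinct correspondences. An image point may occur in several of them.

A homography is an invertible $3\times3$ matrix $H$, up to scale. Put $\lambda=(Hx)_3$. The graph $\Gamma_H=\{p: Hx\sim x'\}$ is parametrized over $\{\lambda\neq0\}$ by
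$$\gamma(u,v)=\big(u,\ v,\ (Hx)_1/\lambda,\ (Hx)_2/\lambda\big).$$
If $g$ is a polynomial on $\mathbb R^4$ of degree at most $D$, then
$$q_g:=\lambda^D\,(g\circ\gamma) \tag{1}$$
is a polynomial in $(u,v)$ of degree at most $2D$. It is zero exactly when $g$ vanishes on $\Gamma_H$.

**Support.** The inliers of $H$ are the points of $P\cap\Gamma_H$. Distinct inliers have distinct positions in each view. Lines and collinearity always refer to the first view, or equivalently to the second.

For a set $A$ of inliers, let
$$\nu(A)=\min_{\text{lines }\ell}|A\setminus\ell|,$$
and let $\sigma(A)$ be the largest $k$ such that two distinct lines each contain at least $k$ points of $A$. We call $H$ *$N$-supported* if $\nu(P\cap\Gamma_H)\ge N$. For example, $N+2$ inliers with no three collinear suffice, and so do $2N$ inliers with at most half on any line.

**Lemma 1.** *(a) If $\nu(A)\ge1$, then $A$ contains three noncollinear points. If $\nu(A)\ge2$, it contains four points with no three collinear.*

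*(b) If $A=\bigcup_jA_j$, then $\nu(A)\le\sum_j\big(\nu(A_j)+\sigma(A)\big)$.*

*Proof.* Let $\ell$ be a line containing the most points of $A$.

(a) The first claim is clear. For the second, take $a,b\in A\setminus\ell$. If $\ell$ contains three points of $A$, two of them avoid the line $ab$, and they complete the quadruple. Otherwise no three points of $A$ are collinear and $|A|\ge4$.

(b) Let $\ell_j$ contain the most points of $A_j$. Then $|A_j\setminus\ell|\le\nu(A_j)+|(A\cap\ell_j)\setminus\ell|$. The last term is zero if $\ell_j=\ell$, and at most $\sigma(A)$ otherwise. □

### 2.2. Two solvers

Take three noncollinear inliers, with $Hx_i=\lambda_ix_i'$. Put $X=[x_1\ x_2\ x_3]$ and $X'=[x_1'\ x_2'\ x_3']$. Then
$$H=X'\,\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)\,X^{-1}, \tag{2}$$
so only the ratios of the nonzero numbers $\lambda_i$ are unknown.

**The four-point solver.** Given a fourth inlier, with no three of the four collinear, put $y=X^{-1}x_4$ and $y'=X'^{-1}x_4'$. Then $\lambda_i=\lambda_4\,y_i'/y_i$, which gives the ratios.

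**The three-point solver.** A vector $\omega=(a,b,a',b')$ attached to a correspondence $p$ defines
$$l=(a,\ b,\ -au-bv)^\top,\qquad l'=(a',\ b',\ -a'u'-b'v')^\top.$$
These satisfy $l^\top x=l'^\top x'=0$.

**Proposition 2.** *Let $g$ be a polynomial that vanishes on $\Gamma_H$. Let $p_1,p_2,p_3$ be noncollinear inliers with $\omega_i:=\nabla g(p_i)\neq0$. Then $H$ can be computed from the $p_i$ and $\omega_i$ in constant time.*

*Proof.* Consider first any polynomial $g$ and any $p\in\Gamma_H$. Form $l,l'$ from $\omega=\nabla g(p)$, and put $e=\lambda l+H^\top l'$. The derivative of $x\mapsto Hx/(Hx)_3$ in a direction $y=(y_1,y_2,0)^\top$ is $(Hy-(Hy)_3x')/\lambda$. Since $l'^\top x'=0$, the derivative of $g\circ\gamma$ in that direction is $l^\top y+l'^\top Hy/\lambda$. Hence
$$(e_1,e_2)=\lambda\,\nabla(g\circ\gamma),\qquad e^\top x=0. \tag{3}$$

If $g$ vanishes on $\Gamma_H$, then (3) gives $\lambda_il_i+H^\top l_i'=0$. Since $\omega_i\ne0$ and $H$ is invertible, both $l_i$ and $l_i'$ are nonzero. Taking the inner product with $x_j$ yields
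$$\lambda_i\,l_i^\top x_j+\lambda_j\,l_i'^\top x_j'=0. \tag{4}$$

For each $i$, choose $j$ maximizing $|l_i^\top x_j|$. The maximum is positive because $X$ is invertible, and therefore $j\ne i$. So (4) determines $\lambda_j/\lambda_i$. The chosen pairs form a graph on three vertices with no isolated vertex, and such a graph is connected. Two of its edges give all the ratios, and (2) gives $H$. □

The bilinear polynomials that vanish on $\Gamma_H$ are $x'^\top Fx$, with $F$ in the three-dimensional space of [1, Proposition 1]. For these, $l$ and $l'$ are epipolar lines, and Proposition 2 is the classical computation of $H$ from $F$ and three points [3, Ch. 13]. In general, $\omega$ plays the role of the feature orientations and scales used in [20, 21]. Here it is computed from the point coordinates alone.

## 3. Sampling: walks on partition trees

We work in the real RAM model. Arithmetic, comparisons, roots of polynomials of bounded degree and uniform random draws have unit cost. A semialgebraic set has *complexity at most $\Delta$* if it is a Boolean combination of at most $\Delta$ polynomial inequalities of degree at most $\Delta$. By quantifier elimination [22], projections, boundaries and metric neighborhoods of sets of bounded complexity have bounded complexity. Implied constants may depend on all fixed parameters, and $\tilde O$ hides powers of $\log L$.

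### 3.1. Dense neighborhoods

A set *crosses* another if it meets it without containing it. We use two published results.

**(P1)** [13], [14, Theorem 1.1]. Fix $r$. Given $n\ge r$ points in $\mathbb R^4$, one can compute in expected time $O(n)$ a nonzero polynomial $f$ of degree $O(r^{1/4})$ such that each connected component of $\{f\ne0\}$ contains at most $n/r$ of the points. The constant in the degree bound is absolute. The points can be sorted into components in time $O(n)$ [22, Ch. 16].

**(P2)** [15, Theorems 1.1 and 1.3]. Fix $d\ge2$, $\Delta$ and $r>1$. A set of $n$ points in $\mathbb R^d$ can be split, in expected time $O(n)$, into $O(1)$ exceptional points and $O(1)$ parts. The parts form $d$ groups, and those in group $i$ have size at most $n/r_i$ for some $r_i\ge r$. Every set of complexity at most $\Delta$ crosses at most $Cr_i^{1-1/d}$ parts of group $i$, where $C$ depends only on $d$ and $\Delta$.

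**Trees.** Let $S\subset\mathbb R^m$ have $n$ points, and let $2\le d\le m$. If $d<m$, let $\pi$ be a random $d\times m$ matrix with independent entries uniform in $[-1,1]$. It is almost surely injective on $S$. If $d=m$, let $\pi$ be the identity.

The *$d$-tree* of $S$ is obtained by applying (P2) recursively to $\pi(S)$, stopping at parts with fewer than $r$ points. We regard its nodes as subsets of $S$. It has depth $O(\log n)$ and takes expected time $O(n\log n)$ to build.

Call a set $V\subset\mathbb R^m$ of bounded complexity *admissible* if $\dim V<d$ or $d=m$. For a fixed admissible $V$, almost surely
$$\pi(p)\in\pi(V)\iff p\in V\qquad\text{for all }p\in S. \tag{5}$$
Indeed, suppose $d<m$ and $p\notin V$. The pairs $(\pi,y)$ with $y\in V$ and $\pi(y-p)=0$ form a semialgebraic set of dimension at most $\dim V+dm-d<dm$. The matrices occurring in these pairs therefore have measure zero.

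Given $\delta>0$, put $\alpha=1-1/d+\delta$. Apply (P2) with a $\Delta$ that bounds the complexity of the sets $\pi(V)$, and choose $r$ with $dCr^{-\delta}\le1/2$. By (5), every node $U$ satisfies
$$\sum_{\text{children }U'\text{ crossed by }V}|U'|^{\alpha}\le\tfrac12|U|^{\alpha}. \tag{6}$$

The following recurrence will be used several times.

**Lemma 3.** *Let each node $U$ of a finite tree carry nonnegative numbers $b(U)$ and $z(U)$. Suppose that $b(U)\le E$ when $z(U)\le1$. Suppose that otherwise*
$$b(U)\le E\,z(U)+\sum b(U'),$$
*where the sum is over at most $R$ children, which satisfy $\sum z(U')\le z(U)/2$. Then $b(U)\le2(R+1)E\max\{1,z(U)\}$.*

*Proof.* Induct from the leaves. If $z(U)>1$, the children with $z\le1$ contribute at most $RE$, and the others at most $(R+1)Ez(U)$. □

Call a finite set $U$ *$(t,\theta)$-dense* for $V$ if $|U\cap V|\ge\max\{t,\theta|U|\}$.

**Proposition 4.** *Fix $t$ and an admissible $V$, and suppose (5) holds. For every $0<\theta\le1$, all but $O\big(1+(\theta n)^{1-1/d+\delta}\big)$ points of $S\cap V$ lie in a node of the $d$-tree that is $(t,\theta)$-dense for $V$.*

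*Proof.* Let $b(U)$ count the points of $U\cap V$ that lie in no dense node of the subtree rooted at $U$. Put $z(U)=(\theta|U|)^\alpha$.

If $z(U)\le1$, then either $U$ is dense or $|U\cap V|<t$, so $b(U)<t$. Leaves have $b=O(1)$. A child not crossed by $V$ is disjoint from $V$ or contained in it, so it too has $b<t$. Hence $b(U)\le O(1)+\sum b(U')$, with the sum over crossed children. Apply (6) and Lemma 3. □

### 3.2. The sampler

We build a family of subsets of $P$, called *neighborhoods*, in three stages.

1. **The primary tree.** Let $r_0$ be an absolute constant, fixed in §3.3, and let $D=O(r_0^{1/4})$ be the degree bound in (P1). The root is $P$. At a node $S$ with at least $r_0$ points, compute $f$ by (P1). The children are the nonempty intersections of $S$ with the components of $\{f\neq0\}$.

2. **Classes.** Let $p\in S$ have $f(p)=0$. Since $f\ne0$, some partial derivative of $f$ is nonzero at $p$. One of least order is a first derivative of a partial derivative $g$, possibly $f$ itself, with $g(p)=0$. Attach $\omega(p)=\nabla g(p)\neq0$ to $p$. The points of $S$ assigned the same derivative $g$ form a *class* of $S$. Each node has $O(1)$ classes, and each point of $P$ lies in at most one class. Build a 3-tree on every class.

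3. **Planar trees.** Build a 2-tree on every node of the primary tree and of the 3-trees.

The neighborhoods are the nodes of all these trees. Each point lies in at most $\Lambda=O(\log^2L)$ of them, and the expected construction time is $\tilde O(L)$.

A *step* from $p$ chooses a uniformly random neighborhood containing $p$, and then a uniformly random point in it. A *trial* from $p_1$ takes three steps, to $p_2,p_3,p_4$. It applies the four-point solver to $(p_1,\dots,p_4)$. If $p_1,p_2,p_3$ carry vectors $\omega$, it also applies the three-point solver to them. It *proposes* each invertible matrix obtained. A trial takes constant time.

### 3.3. Success probability

The next proposition bounds the set of inliers that are poor starting points for a trial.

**Proposition 5.** *Fix $\delta>0$. Almost surely, the following holds for every 2-supported $H$ and every $0<\beta\le L^{-1/2}/8$. Let $B$ be the set of inliers from which a trial proposes $H$ with probability less than $\beta/\Lambda^3$. Then*
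$$\nu(B)\le\max\big\{1,\ KL^{2\delta}(\beta L^3)^{1/5}\big\},$$
*where $K$ depends only on $\delta$.*

*Proof.* Write $\Gamma=\Gamma_H$. We use (5) for $\Gamma$, for its parts over lines through two inliers, and for its parts over certain curves determined by $H$ and the primary tree. These sets have complexity bounded in terms of $D$. By Lemma 1(a), there are finitely many 2-supported homographies, so (5) almost surely holds in all these cases.

Put $w(p,p')=\sum1/|U|$, summed over the neighborhoods $U$ containing both points. A step goes from $p$ to $p'$ with probability at least $w(p,p')/\Lambda$. The *weight* of a walk is the product of $w$ over its steps. By the definition of $B$:

$(*)$ From a point of $B$, the quadruples of inliers with no three collinear have total weight less than $\beta$. So do the triples on which the three-point solver returns $H$.

For a primary node $S$ with $n$ points, put $z(S)=(\beta n^3)^{1/5}$. If $z(S)\le1$, every quadruple in $S$ has weight at least $n^{-3}\ge\beta$. Then $\nu(B\cap S)\le1$, by $(*)$ and Lemma 1(a). Leaves have $O(1)$ points. From now on, let $S$ be an internal node with $z=z(S)>1$.

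**Step 1: two lines.** We claim that
$$\sigma(B\cap S)=O(L^\delta z). \tag{7}$$
Put $\theta=z^2/n$, so that $\theta^5=\beta^2n\le1$. Apply Proposition 4 to the 2-tree of $S$ and the part of $\Gamma$ over a line. All but $b=O(L^\delta z)$ inliers of $S$ on that line lie in a neighborhood, contained in $S$, that is $(3,\theta)$-dense for that part of $\Gamma$.

Suppose two distinct lines each contain more than $b+1+9z$ points of $B\cap S$. We construct walks that avoid their intersection point.

- Choose $p_1\in B$ on the first line, in a dense neighborhood.
- At least a third of that line's inliers in this neighborhood differ from both $p_1$ and the intersection point. These choices of $p_2$ have total weight at least $\theta/3$.
- There are at least $9z$ choices of $p_3$ on the second line that lie in a dense neighborhood. Each has $w(p_2,p_3)\ge1/n$.
- The choices of $p_4\neq p_3$ on the second line again have total weight at least $\theta/3$.

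No three points of such a quadruple are collinear. The total weight is at least $\theta^2z/n=z^5/n^3=\beta$, contradicting $(*)$.

**Step 2: a class $T$ of $S$ whose polynomial $g$ does not vanish on $\Gamma$.** We claim that $B\cap T$ is covered by $2D$ lines and $O(L^\delta z)$ further points.

The inliers in $T$ lie over the curve $q_g=0$ of (1). Remove the real linear factors of $q_g$, which account for at most $2D$ lines. Let $V$ be the part of $\Gamma$ over the zero set of the remaining factor. Then $\dim V\le1$, and every line contains at most $2D$ points of $V$.

Put $\theta=2\beta^{1/3}\le1$. Suppose $p_1\in V$ lies in a neighborhood that is $(12D,\theta)$-dense for $V$. Choose $p_2,p_3,p_4$ successively among the points of $V$ in this neighborhood, keeping the points distinct with no three collinear. Each choice excludes at most $6D$ points, hence at most half. These quadruples have total weight at least $(\theta/2)^3=\beta$, so $p_1\notin B$.

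Proposition 4, applied to the 2-tree of $T$, now gives
$$|B\cap T\cap V|=O\big(L^\delta(\beta n^3)^{1/6}\big)=O(L^\delta z).$$

**Step 3: a class $T$ of $S$ whose polynomial vanishes on $\Gamma$.** We claim that
$$\nu(B\cap T)=O(L^{2\delta}z). \tag{8}$$
By Proposition 2, the three-point solver returns $H$ on every noncollinear triple of inliers in $T$.

Let $U$ be a node of the 3-tree of $T$. Put $k=(\beta|U|^2)^{1/3}$ and $\theta=k^2/|U|$, so that $\theta^3=\beta^2|U|\le1$. If $k\le1$, every triple in $U$ has weight at least $\beta$, so $\nu(B\cap U)=0$. If $k>1$, we show that
$$\nu(B\cap U)\le O(L^\delta k)+\sum_{\text{children }U'\text{ crossed by }\Gamma}\nu(B\cap U'). \tag{9}$$

We may assume that $U$ is internal and $\nu(B\cap U)>2k$. Then every line misses more than $2k$ inliers of $U$. Suppose an inlier $p_1$ lies in a neighborhood $W\subset U$ that is $(2,\theta)$-dense for $\Gamma$. Step to another inlier $p_2\in W$, and then to an inlier $p_3\in U$ off the line $p_1p_2$. These triples have total weight at least
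$$\frac\theta2\cdot\frac{2k}{|U|}=\beta.$$
So no point of $B$ lies in such a $W$.

This has two consequences. First, a child contained in $\Gamma$ is either a singleton or free of points of $B$. Thus $\nu(B\cap U')=0$ for every uncrossed child. Second, by Proposition 4 for the 2-tree of $U$, every line contains $O(L^\delta k)$ points of $B\cap U$. Lemma 1(b), applied to the children and the exceptional points, gives (9).

Now apply Lemma 3 and (6), with the function $U\mapsto(\beta^{1/2}|U|)^{2/3+\delta}$ and $E=O(L^\delta)$. This gives
$$\nu(B\cap T)=O\big(L^{2\delta}\max\{1,(\beta n^2)^{1/3}\}\big).$$
Since $\beta^2n\le1$, we have $(\beta n^2)^{1/3}\le(\beta n^3)^{1/5}=z$. This proves (8).

**Step 4: the primary recurrence.** The set $B\cap S$ is covered by $O(1)$ pieces: the children that meet $\Gamma$, the lines and leftover sets of Step 2, and the classes of Step 3. Lemma 1(b) and (7) give
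$$\nu(B\cap S)\le O(L^{2\delta}z)+\sum_{\text{children }S'\text{ meeting }\Gamma}\nu(B\cap S').$$

The set $\Gamma\cap\{f\ne0\}$ is the continuous image under $\gamma$ of $\{\lambda q_f\ne0\}\subset\mathbb R^2$. The complement of a plane curve of degree $O(D)$ has $O(D^2)$ components [23]. So at most $C_0r_0^{1/2}$ children meet $\Gamma$, with $C_0$ absolute. For these children,
$$\sum z(S')\le C_0\,r_0^{1/2-3/5}\,z(S)\le z(S)/2,$$
once $r_0$ is a large enough absolute constant. Lemma 3 completes the proof when $z(P)>1$. The case $z(P)\le1$ was settled at the start. □

## 4. Estimation: running time and optimality

### 4.1. Homographies

Verifying each proposal against the data would be too slow, so we count votes instead. Consider any family of models whose inlier regions have bounded complexity. Models are stored in a normalized form, so that they can be sorted. Suppose a trial takes time $\tilde O(1)$ and proposes $O(1)$ models.

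**Lemma 6.** *Fix $0<\eta<1$, and let $L^{-O(1)}\le\rho\le1$. In expected time $\tilde O(L+L/(N\rho))$ one can compute a list such that, with probability at least $1-1/L$:*

*(a) every listed model has at least $(1-\eta)N$ inliers;*

*(b) a model is listed whenever it has at least $(1-\eta/3)N$ inliers from each of which a trial proposes it with probability at least $\rho$.*

*Proof.* Let $C$ be a large constant. Make each point an *anchor* independently with probability $\phi=\min\{1,C\log L/N\}$. Run $\lceil C\rho^{-1}\log L\rceil$ trials from each anchor. An anchor casts one vote for each distinct model that it proposed and of which it is an inlier. Sort the votes, and list the models with at least $(1-2\eta/3)\phi N$ votes. This takes the stated time.

By the Chernoff bound, a fixed set of fewer than $(1-\eta)N$ points contains fewer anchors than the voting threshold, and a fixed set of at least $(1-\eta/3)N$ points reaches the threshold. Each statement fails with probability $\exp(-\Omega(\eta^2\phi N))$, and never fails if $\phi=1$.

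Regions of bounded complexity cut out $L^{O(1)}$ subsets of the data [22, 23]. A union bound therefore gives (a).

There are $O(L/\rho)$ pairs of a point and a model that it proposes with probability at least $\rho$. With high probability, every anchor proposes all such models. A union bound over these models gives (b). □

**Theorem 7.** *Fix $\delta>0$ and $0<\eta<1$. Given any $L$ distinct correspondences and $9/\eta\le N\le L$, one can compute a list of homographies in expected time*
$$O\big(L^\delta(L+L^4/N^6)\big).$$
*With probability at least $1-1/L$, the list contains every $N$-supported homography, and each of its members has at least $(1-\eta)N$ inliers.*

*Proof.* Build the sampler with $\delta'=\delta/11$ in place of $\delta$. For a small constant $c>0$, put
$$\beta=c\,L^{-10\delta'}\min\{N^5/L^3,\ 1/N\}. \tag{10}$$
The minimum is at most $L^{-1/2}$, so Proposition 5 applies. For every $N$-supported $H$ it gives
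$$\nu(B)\le\max\{1,Kc^{1/5}N\}\le\eta N/3.$$
The line that attains $\nu(B)$ misses at least $N$ inliers. Hence at least $(1-\eta/3)N$ inliers lie outside $B$.

Apply Lemma 6 with $\rho=\beta/\Lambda^3$. The expected time is $\tilde O(L+L/(N\beta))=\tilde O\big(L^{10\delta'}(L+L^4/N^6)\big)$. □

In particular, suppose that $H$ is $N$-supported, that no other homography has $(1-\eta)N$ inliers, and that $L=O(N^2)$. Then, with probability at least $1-1/L$, the output is exactly $H$, and the expected time is $O(L^{1+\delta})$. For three views, one applies this to two pairs of views, provided the uniqueness assumption holds in each pair.

The exponents in Theorem 7 cannot be improved, because the output can be that large. The construction uses two copies of Elekes's grid [24].

**Proposition 8.** *For all integers $N\ge2$ and $L\ge4N^2$, there are $L$ correspondences with $\Omega(L^4/N^6)$ distinct $N$-supported homographies.*

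*Proof.* Write $[k]=\{1,\dots,k\}$ and put $t=\lfloor L/(4N^2)\rfloor$. Take the $4N^2t$ correspondences
$$(i,v)\leftrightarrow(j,v),\qquad i\in[N],\ j\in[2Nt],\ v\in\{0,1\},$$
and add arbitrary ones to reach $L$. For $a_0,a_1\in[t]$ and $b_0,b_1\in[Nt]$, let
$$H=\begin{bmatrix}a_0a_1&a_0b_1-a_1b_0&a_1b_0\\0&a_0&0\\0&a_0-a_1&a_1\end{bmatrix}.$$
Its determinant is $a_0^2a_1^2\ne0$. For $v\in\{0,1\}$ it maps $(i,v)$ to $(a_vi+b_v,v)$. It thus has $N$ inliers on each of two parallel lines, so it is $N$-supported. These $N^2t^4=\Omega(L^4/N^6)$ homographies are distinct. □

The threshold $L\approx N^2$ is also necessary for listing when the inliers fill a square grid. Take the rectified stereo correspondences $(i,j)\leftrightarrow(k,j)$ with $i,j\in[m]$ and $k\in[3mt]$. For $a,b\in[t]$ and $c\in[mt]$, the map $(u,v)\mapsto(au+bv+c,v)$ has $N=m^2$ inliers, one over each point of $[m]^2$. There are $mt^3=L^3/(27N^4)$ such maps.

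### 4.2. Noisy correspondences

Theorem 7 does not depend on infinitely precise data. Define the residual
$$\mathrm{res}_H(p)=\|Hx-(Hx)_3\,x'\|,$$
which is the summand of the group-DPCP objective of [1] for homographic embeddings.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Fix $a\ge1$, $\delta>0$ and $0<\eta<1$. Let $L$ be sufficiently large, and put $\kappa=L^a$. Suppose that $P\subset[-1,1]^4$, that $\|H\|_F=1$ and $\|H^{-1}\|\le\kappa$, and that a set $I\subset P$ with $|I|\ge N\ge9/\eta$ satisfies:*

*(i) $\mathrm{res}_H\le\kappa^{-C}$ on $I$, and $\mathrm{res}_H\ge1/\kappa$ on $P\setminus I$;*

*(ii) $|\det[x_1\ x_2\ x_3]|\ge1/\kappa$ for any three distinct points of $I$.*

*Then, given $P$ and $N$, one can compute in expected time $O(L^\delta(L+L^4/N^6))$ a list of matrices of Frobenius norm $1+O(\kappa^{-2})$. With probability $1-O(1/L)$, each listed matrix has residual at most $1/(2\kappa)$ on at least $(1-\eta)N$ correspondences. Moreover, one listed matrix is within $2\kappa^{-2}$ of $H$, and for it these correspondences are exactly $I$.*

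*Proof.* In this proof the inliers are the points of $I$. Put $\xi=\kappa^{-C_1}$ for a large absolute constant $C_1$, and let $\tau_i=\xi^{2(D+1-i)}$ for $0\le i\le D$. Choose $C$ so that $\tau:=\kappa^{-C}=\xi\tau_0$. We write $A\lesssim A'$ for $A\le\kappa^{O(1)}A'$, where the exponent is absolute and independent of $C_1$.

Since $\|Hx\|\ge1/\kappa$, every inlier $p$ lies over
$$Q=\{(u,v)\in[-1,1]^2:|\lambda|\ge1/(4\kappa)\}.$$
The point $\bar p=\gamma(u,v)\in\Gamma_H$ satisfies $\|p-\bar p\|\lesssim\tau$.

**The modified tree.** Scale each partitioning polynomial $f$ so that its largest coefficient has modulus 1. By Taylor's formula, at every point of $[-1,1]^4$ some partial derivative of $f$ has modulus $\Omega(1)$. For a point $p$ of the node, let $i\geq 0$ be the least order at which some partial derivative exceeds $\tau_i$ in modulus at $p$.

If $i=0$, the point passes to a child as before. For an inlier, $f$ then has no zero on the segment from $p$ to $\bar p$. So, as in Step 4 above, at most $C_0r_0^{1/2}$ children contain inliers.

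If $i\ge1$, put $p$ in the class of a derivative $g$ of order $i-1$ with
$$|g(p)|\le\tau_{i-1}=\xi^2\tau_i,\qquad\|\nabla g(p)\|>\tau_i,$$
and attach $\omega(p)=\nabla g(p)/\|\nabla g(p)\|$. The rest of the sampler is unchanged.

Let $\|q_g\|$ be the largest modulus of a coefficient of $q_g$. Call the class *tangent* if $\|q_g\|\le\xi\tau_i$, and *transverse* otherwise.

**The solvers.** Call a proposal *accurate* if, after normalization, it is within distance $\lesssim\xi$ of $\pm H$. By (ii) and the bound on $H^{-1}$, the determinant of any three inliers has modulus $\gtrsim1$ in both views. The formulas of §2.2 then show that the four-point solver is accurate on any four distinct inliers.

Now let $p$ be an inlier in a tangent class. We have $\|\nabla(g\circ\gamma)\|\lesssim\xi\tau_i$ on $Q$. Apply (3) at $\bar p$, move to $p$ at a cost $\lesssim\tau$, and divide by $\|\nabla g(p)\|$. This gives
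$$\|\lambda l+H^\top l'\|\lesssim\xi.$$
Since $\|\omega\|=1$, it follows that $\|l\|,\|l'\|\gtrsim1$.

For three distinct inliers of the class, (4) therefore holds with error $\lesssim\xi$. For the index chosen by the solver, the first coefficient in (4) has modulus $\gtrsim1$ by (ii). Hence so does the second. The ratios are thus computed with error $\lesssim\xi$, and the three-point solver is accurate.

**Approximating a class.** Put $d=3$ for a tangent class and $d=2$ for a transverse one. We claim that the inliers of the class lie within distance $h\lesssim\xi^{1/(2D)}$ of a compact set $V\subset\Gamma_H$ of bounded complexity and dimension less than $d$.

For a tangent class, take $V=\gamma(Q)$. In a transverse class the inliers satisfy $|q_g|\lesssim\xi^2\tau_i$. So they lie over
$$Z=\{(u,v)\in Q:|q_g|\le\xi'\|q_g\|\}$$
for some $\xi'\lesssim\xi$. By equivalence of norms, the maximum of $|q_g|$ on a disk of radius $R$ inside $[-1,1]^2$ is $\Omega(R^{2D}\|q_g\|)$. Every point of $Z$ is therefore within distance $\lesssim\xi^{1/(2D)}$ of its boundary $\partial Z\subset Q$. The Lipschitz constant of $\gamma$ on $Q$ is $\lesssim1$, so $V=\gamma(\partial Z)$ works.

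**The projections.** Let $\pi$ be the projection used in the $d$-tree of the class. It has norm less than 4. Let $W\subset\mathbb R^d$ be the closed $4h$-neighborhood of $\pi(V)$. It has bounded complexity and contains the images of all inliers of the class. We show that it is unlikely to contain the image of an outlier $p$.

By (i), $p$ is at distance $\Omega(1/\kappa)$ from $V$. If $\pi(p)\in W$, then $\pi$ maps one of the unit vectors $(y-p)/\|y-p\|$, $y\in V$, to a vector of length at most $\zeta=O(\kappa h)$. These unit vectors form a set of bounded complexity and dimension at most $d-1$. Such a subset of the unit sphere is covered by $O(\zeta^{1-d})$ balls of radius $\zeta$ centered on the sphere [25, Ch. 5].

For each center $e$, the $d$ coordinates of $\pi e$ are independent with bounded densities. Hence $\Pr(\|\pi e\|\le5\zeta)=O(\zeta^d)$. It follows that $\Pr(\pi(p)\in W)=O(\zeta)$, which is at most $L^{-2}$ when $C_1$ is large. So, with probability at least $1-1/L$, the set $W$ cuts out exactly the inliers in every class.

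**The recurrence.** Take $\beta$ as in (10). Let $B$ be the set of inliers from which a trial makes an accurate proposal with probability less than $\beta/\Lambda^3$.

An inlier in a $(3,3\beta^{1/2})$-dense neighborhood within a tangent class is not in $B$, because its triples of distinct inliers have weight at least $\beta$. Likewise, an inlier in a $(4,4\beta^{1/3})$-dense neighborhood is not in $B$. Apply Proposition 4 to $W$ in $\mathbb R^d$. For a class $T$ of a primary node $S$ with $n$ points, it gives
$$|B\cap T|=O\Big(L^{\delta'}\max\big\{1,(\beta n^2)^{1/3},(\beta n^3)^{1/6}\big\}\Big)=O\big(L^{\delta'}\max\{1,z(S)\}\big).$$
Also $|B\cap S|\le3$ when $z(S)\le1$. Lemma 3, applied to $|B\cap S|$, yields $|B|\le\max\{3,O(L^{\delta'}z(P))\}$. This is at most $\eta N/3$ when $c$ in (10) is small.

**Voting.** Take as models the points of the lattice $\kappa^{-2}\mathbb Z^{3\times3}$, with inlier threshold $1/(2\kappa)$. Replace each normalized proposal by the $O(1)$ lattice points within $3\kappa^{-2}$ of it or of its negative. They are found by binary search in time $O(\log L)$.

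Every accurate proposal then yields a fixed lattice point $\hat H$ nearest to $H$, and $\|\hat H-H\|_F\le\frac32\kappa^{-2}$. The residuals of $\hat H$ and $H$ differ by $O(\kappa^{-2})$, so the inlier set of $\hat H$ is $I$. Lemma 6 finishes the proof. □

### 4.3. Other multiple-view models

A single $d$-tree already improves on uniform sampling for any semialgebraic model.

**Theorem 10.** *Fix $s\ge2$, $2\le d\le m$, $\delta>0$ and $0<\eta<1$. Consider models whose inlier regions in $\mathbb R^m$ have bounded complexity, and suppose that $d=m$ or that all these regions have dimension less than $d$. Let $L$ distinct points and $s\le N\le L$ be given.*

*(a) After preprocessing in expected time $O(L\log L)$, one can draw $s$-tuples in constant time each. For any fixed model with at least $N$ inliers, a tuple consists of $s$ distinct inliers with probability*
$$\Omega\Big(L^{-\delta}\min\big\{N/L,\ (N/L)^s\,N^{(s-1)/(d-1)}\big\}\Big).$$

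*(b) Suppose a constant-time solver maps $s$ points to $O(1)$ models. Then one can compute a list in expected time*
$$O\Big(L^\delta\big(L+(L/N)^s\,N^{-(s-1)/(d-1)}\big)\Big).$$
*With probability at least $1-1/L$, every listed model has at least $(1-\eta)N$ inliers, and the list contains every model that has at least $N$ inliers and is returned by the solver from every $s$ distinct inliers.*

*Proof.* Put $\delta'=\delta/s$, and build one $d$-tree with parameter $\delta'/2$. Let a trial be a walk of $s-1$ steps, with the nodes of this tree as neighborhoods. For a small constant $c>0$, put
$$\theta=\max\big\{N/L,\ \min\{1,\ cL^{-\delta'}N^{d/(d-1)}/L\}\big\}.$$

If $\theta=N/L$, the root is $(s,\theta)$-dense. Otherwise $N\ge c^{1-d}$, and Proposition 4 shows that all but $O(1+c^{1-1/d}N)\le\eta N/3$ inliers lie in an $(s,\theta)$-dense node.

From an inlier in such a node, a trial visits $s$ distinct inliers with probability at least $\rho=\Omega\big((\theta/\log L)^{s-1}\big)$. Starting from a uniformly random point gives (a). Only finitely many models qualify in (b), so (5) almost surely holds for all of them. Lemma 6 then gives (b). □

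The time in (b) is almost linear when
$$L\le N^{1+\frac1{s-1}+\frac1{d-1}}.$$
The noiseless correspondences of a fixed pair or triple of cameras form a set of dimension 3, so we may take $d=4$. Setting $s=5,6,7$ gives the last three rows of Table 1. With $d=m$, part (a) also covers inliers defined by a threshold of any size on the reprojection error.

For homographies, Theorem 10 reaches only $L=N^{11/6}$. The optimal threshold $N^2$ in Theorem 7 comes from combining the four-dimensional partition with the three-point solver.

## 5. Discussion

For noiseless homographies, the tolerance of $O(N^2)$ outliers that motivated [1] is achievable in almost linear time, for arbitrary outliers. The algorithm is not DPCP, and we make no claim about the threshold of DPCP itself. The nullspace viewpoint of [1] nevertheless explains the result: a partitioning polynomial that fails to separate the inliers because it vanishes on their graph supplies the equations that replace the fourth correspondence.

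The results have three limits. First, they are asymptotic. The constants in the partition theorems are large, and we have not implemented the algorithm. Second, the lower bound concerns listing, so finding a single homography could be easier. Third, Theorem 9 requires very small noise. At pixel-level noise, Theorem 10(a) still guarantees samples consisting of inliers, but these samples may be ill conditioned. Whether the full running time of Theorem 7 can be attained at such noise levels remains open.
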